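# On the Exchangeability and Classification of Location-Scale Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study autoregressive predictors that report the next output as $Y=f+gN$, where the location $f$ and the scale $g$ are arbitrary functions of the context, and the law of the noise $N$ does not depend on the observed outputs. Such a predictor is Bayesian exactly when the joint law it generates is invariant to the order of the data. Gaussian and Student-$t$ process regression are known to have this property. We determine all predictors that have it, assuming only that the limiting output densities are positive and mildly regular. The inputs split into independent blocks, each described by one Gaussian process and at most one gamma variable. Two further likelihoods occur, and both depend on the gamma variable alone. Consequently, Gaussian and Student-$t$ processes are the only solutions in which inputs inform each other without determining each other, and an exchangeable predictor with a fixed non-Gaussian noise law must ignore its context.

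## 1. Introduction

Predicting a new output from a set of observed input-output pairs is the task of neural processes and, more generally, of in-context learning (Garnelo et al., 2018; Nguyen & Grover, 2022). When its samples are fed back as observations, a predictor defines a joint law of the outputs. If this law does not depend on the order of generation, the predictor performs Bayesian inference under some prior. This is what allows its samples to be read as uncertainty about the underlying mechanism (Fortini & Petrone, 2024; Ye & Namkoong, 2024). Common architectures do not guarantee it (Bruinsma et al., 2023; Mittal et al., 2025).

The standard tractable predictors that do guarantee it are Gaussian process (GP) regression (Rasmussen & Williams, 2006) and Student-$t$ process regression (Shah et al., 2014). Deep exchangeable models have been built on these two (Korshunova et al., 2018). Existing uniqueness results begin by restricting the model, for example to elliptical processes or to a given exponential family. They leave open whether another prior, combined with another noise law, could be equally tractable.

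Here, we restrict the form of the prediction instead. A location-scale predictor (LSP) computes a location and a scale from its context and applies them to a noise variable. As an example, let $Y_1=N_1$ and $Y_2=\sqrt{(1+Y_1^2)/2}\,N_2$. With standard Gaussian noise, the sequence $(2,0)$ receives about $3.3$ times the density of $(0,2)$. If $N_1$ and $N_2$ are Student-$t$ with one and two degrees of freedom, the joint density is proportional to $(1+y_1^2+y_2^2)^{-3/2}$, and the order is irrelevant.

The example raises three questions. Which *noise laws* admit an exchangeable LSP? Which *priors* arise in this way? What can such a predictor *learn from its context*?

**Contributions.** We answer all three questions. In Sec. 2, we define exchangeable LSPs and state our regularity assumption. In Sec. 3, we classify them, first for one input and then for an arbitrary input set. We assume no parametric form for the prior or the noise, no finite mean, and no smoothness of the location and scale functions. In Sec. 4, we derive consequences for in-context prediction. All proofs are in Appendix A.

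## 2. Exchangeability of LSPs

Let $\mathcal X$ be any set of inputs. Outputs are real, and inputs may repeat.

**Definition 1 (Location-Scale Predictor).** An LSP specifies, for every $n\ge0$ and all inputs $x_{1:n+1}$, the conditional law of the next output as
$$Y_{n+1}=f(Y_{1:n})+g(Y_{1:n})\,N,\qquad N\perp\!\!\!\perp Y_{1:n},$$
where $f$ and $g>0$ are measurable. The functions $f,g$ and the law of $N$ may depend arbitrarily on $n$ and $x_{1:n+1}$.

Chaining these conditionals gives a joint law for every input sequence. We identify predictors with the same joint laws. A predictor is *exchangeable* if permuting the inputs permutes the joint law of the outputs accordingly.

By de Finetti's theorem for partially exchangeable sequences (see Aldous, 1985), exchangeability is equivalent to the following representation. There are random laws $(F_x)_{x\in\mathcal X}$ such that, given these laws, the outputs are independent and $Y_i\sim F_{x_i}$. Each $F_x$ is the limit of the empirical laws, and of the predictions, under repeated observation at $x$. The finite-dimensional distributions of $(F_x)$ form the prior.

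We call a density $p$ on $\mathbb R$ *regular* if it is everywhere positive, absolutely continuous with integrable derivative, and satisfies $p(y)=O(|y|^{-1-\epsilon})$ for some $\epsilon>0$.

**Assumption 1.** For every $x$, the law $F_x$ almost surely has a regular density.

Gaussian, Laplace, logistic, Gumbel and Cauchy densities are regular, as are their finite mixtures. The assumption can often be checked from the predictor alone.

**Lemma 1.** *If all noise laws of an exchangeable LSP lie in a weakly compact set of laws with regular densities, then Assumption 1 holds.*

This covers every fixed regular noise law, and Student-$t$ noise with degrees of freedom bounded away from zero. Positivity cannot simply be dropped from our results: the uniform law on $[0,\theta]$ with a Pareto prior also gives an exchangeable LSP.

## 3. Classification of LSPs

We begin with repeated observations at one input and write $F$ for $F_x$.

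**Theorem 1.** *For an exchangeable LSP satisfying Assumption 1, one of the following holds.*

1. *$F$ is deterministic.*
2. *$F=\mathcal N(\mu,1/\lambda)$, where $\lambda$ is constant or gamma distributed, and $\mu\mid\lambda\sim\mathcal N(m,v/\lambda)$ for constants $m$ and $v\ge0$.*
3. *$F$ has density $\lambda^c h(y)e^{-\lambda t(y)}$, where $\lambda$ is gamma distributed, and either*
   - *$t(y)=d_\pm|y-m|^r$ for $\pm(y-m)\ge0$, with $r,d_\pm>0$, $c=1/r$ and $h$ constant, or*
   - *$t(y)=e^{by}$, with $b\ne0$, $c>0$ and $h\propto t^c$.*

The difficulty is that Definition 1 constrains only the next output. A location-scale mixture does not determine its mixing law, so $(f,g)$ is not known to determine the posterior. We therefore cannot start from a finite-dimensional sufficient statistic.

Instead, we write the location-scale property as an integral identity for four independent draws from the posterior. This identity extends from finite samples to smooth weightings of the sample space. Outside the Pearson family, it forces the normalized posterior covariance to be asymptotically independent of the data, and this yields a differential equation for the likelihood. The Pearson densities are treated by exact arguments.

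We next describe how different inputs can be coupled.

**Definition 2 (Conjugate Block Model).** Partition $\mathcal X$ into a possibly empty block $B_0$ and further blocks $B_j$. Let $\lambda_0=1$, let $\lambda_j\sim\mathrm{Gamma}(\alpha_j,1)$ for $j\ne0$, and let $Z_j$ be a centered, possibly degenerate GP on $B_j$. All these variables are independent. Each input $x\in B_j$ has one of the following forms, with fresh noise $\varepsilon$ for every observation.

| Form | Output | Noise | Blocks |
|---|---|---|---|
| (a) | $m_x+\lambda_j^{-1/2}(Z_j(x)+s_x\varepsilon)$, $s_x>0$ | standard Gaussian | any |
| (b) | $m_x+\lambda_j^{-1/r_x}\varepsilon$ | density $\propto\exp(-d_{x,\pm}\lvert z\rvert^{r_x})$ for $\pm z\ge0$ | $j\ne0$ |
| (c) | $m_x+s_x\log(\varepsilon/\lambda_j)$, $s_x\ne0$ | $\mathrm{Gamma}(c_x,1)$ | $j\ne0$ |
| (d) | $\varepsilon$ | any regular density $p_x$ | $j=0$ |

**Theorem 2.** *A predictor is an exchangeable LSP satisfying Assumption 1 if and only if it is the posterior predictive of a conjugate block model.*

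Form (a) is GP regression on $B_0$. On every other block, it is Student-$t$ process regression, in which signal and noise share one scale. At an input of form (b) or (c), the only unknown is the number $\lambda_j$. At an input of form (d), nothing is learned.

## 4. In-Context Prediction

Theorem 2 applies regardless of how $f$ and $g$ are computed. The following limits therefore hold for networks of any size.

### 4.1 Choice of the Noise Law

In practice, the noise law is usually fixed in advance. By Lemma 1, this case needs no assumption on the prior.

**Corollary 1.** *Suppose an exchangeable LSP uses the same regular noise density for all predictions. If this density is Gaussian, the predictor is GP regression. Otherwise, all outputs are independent, so the predictor ignores its context.*

Thus Laplace noise, logistic noise, and Student-$t$ noise with fixed degrees of freedom are each incompatible with exchangeable learning.

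### 4.2 Sharing Information Between Inputs

A useful prior over functions lets one input inform another without determining it.

**Corollary 2.** *Consider an exchangeable LSP satisfying Assumption 1, with $|\mathcal X|\ge2$. Suppose that for all $x\ne x'$, the law $F_x$ is neither independent of $F_{x'}$ nor almost surely a function of it. Then the predictor is GP or Student-$t$ process regression.*

In particular, the predicted location is affine in the observed outputs, with weights that depend only on the inputs. The kernel cannot adapt to the outputs, apart from one overall scale. The noise level is equally rigid.

**Corollary 3.** *Suppose all laws $F_x$ of an exchangeable LSP are nondegenerate Gaussians. For any $x,x'$, either the ratio of their variances is deterministic, or $F_x$ and $F_{x'}$ are independent.*

An LSP can report input-dependent uncertainty. It cannot, however, exchangeably learn a smooth noise profile, as the model of Goldberg et al. (1997) does.

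## 5. Related Work

The closest result for processes is that of Shah et al. (2014), who single out Gaussian and Student-$t$ processes among elliptical processes by requiring an analytically representable density. We do not assume ellipticity, and forms (b) and (c) are in general not elliptical. Diaconis & Ylvisaker (1979) characterize conjugate priors through linear posterior expectations, given an exponential family. Fortini et al. (2000) study predictive sufficiency, and Fortini & Petrone (2024) survey predictive characterizations. The non-Gaussian likelihoods in Theorem 1 belong to the location and scale exponential families of Dynkin (1951) and Ferguson (1962). In our setting, the exponential form is a conclusion.

For two variables, the study of densities with location-scale conditionals in both directions goes back to Narumi (1923); see Arnold et al. (1999). The Gaussian part of Corollary 1 is close to the classical characterizations of normality in that book. In causal discovery, reversible pairs have been classified for additive noise (Zhang & Hyvärinen, 2009) and for Gaussian location-scale noise (Khemakhem et al., 2021).

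Our proof starts from the fact that the quantiles of a location-scale model move with an affine velocity, which Xi et al. (2025) use for causal discovery. Second-order expansions of predictive densities, of the kind used in Lemma 6, are classical for smooth priors (Komaki, 1996). To our knowledge, Theorems 1 and 2 give the first classification in which the noise laws, the likelihood and the prior are all unknown.

## 6. Conclusion

We classified the location-scale predictors that perform exact Bayesian inference. Apart from outputs that depend on a single gamma variable or have a known law, they consist of independent Gaussian and Student-$t$ processes. The result concerns scalar outputs with regular densities, and exact exchangeability at all context lengths with repeated inputs allowed. Bounded supports, matrix-valued scales and approximate exchangeability remain open.

## A. Theoretical Results

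For a law with a continuous, strictly increasing distribution function, its *shape* is its image under the increasing affine map that makes the median zero and the interquartile range one. Among such laws, quantiles and shapes are continuous under weak convergence. Under Assumption 1, all predictive laws are of this kind. Being an LSP then means that, for each input sequence, the predictive shape is almost surely constant.

**Proof of Lemma 1.** Under repeated observation at $x$, the predictive laws converge weakly to $F_x$ almost surely, by martingale convergence. Along a subsequence, the noise laws converge to a regular law $\nu$. By the convergence of types theorem, $F_x$ is a point mass or an increasing affine image of $\nu$. A point mass has probability zero, since otherwise $Y_1=Y_2$ would have positive probability. ∎

Sections A.1 to A.5 prove Theorem 1.

### A.1 Reduction to a Location-Scale Family

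The predictive laws converge to $F$, so the shape of $F$ is deterministic. Hence $F$ has density
$$p_\theta(y)=\frac1\sigma\,k\Big(\frac{y-\mu}{\sigma}\Big),\qquad \theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty),$$
for a fixed regular density $k=e^\ell$. Let $K_\theta$ be the distribution function, $\pi$ the law of $\theta$, and $S$ its support. We assume that $S$ has at least two points, since otherwise case 1 holds.

The change of outputs $y\mapsto m+sy$ acts on $\Theta$ by $(\mu,\sigma)\mapsto(m+s\mu,s\sigma)$. It can move any chosen point to $(0,1)$.

Let $\mathcal T$ be the probability densities in $C_c^\infty(\mathbb R)$, and let $\mathcal H$ be the functions in $C_c^\infty(\mathbb R)$ with integral zero. A *polytope* is the convex hull of finitely many members of $\mathcal T$. For $a\in C_c^\infty(\mathbb R)$, set
$$\Lambda_a(\theta)=\int a(y)\log p_\theta(y)\,dy.$$
The substitution $y=\mu+\sigma z$ shows that $\Lambda_a$ is smooth. For $a\ge0$, let $\Pi_a\propto e^{\Lambda_a}\pi$.

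**Bounds.** Choose $\epsilon\in(0,1]$ with $k(z)\le C(1+|z|)^{-1-\epsilon}$, and put $\rho(\theta)=(1+\sigma+|\mu|)^2/\sigma$. This function has compact sublevel sets and dominates $1$, $1/\sigma$ and $|\theta|$. In particular, $p_\theta(y)\le C\rho$. For a tuple $D$ of $n$ distinct reals, $\tau\in\mathcal T$, and $\eta\in\mathcal H$ with $|\eta|\le M\tau$,
$$p_\theta(D):=\prod_{y\in D}p_\theta(y)\le C\rho^{1-(n-1)\epsilon},\qquad \Lambda_\tau\le C-\epsilon\log\rho,\qquad |\Lambda_\eta|\le CM(1+|\Lambda_\tau|).\tag{1}$$
The constants are locally uniform in $D$ and uniform on polytopes.

To see this, start from $p_\theta(y)\le C\sigma^\epsilon(\sigma+|y-\mu|)^{-1-\epsilon}$. All but at most one point of $D$ satisfy $\sigma+|y-\mu|\ge(1+\sigma+|\mu|)/C$, which gives the first bound. The second follows from $\int\tau(y)\log(\sigma+|y-\mu|)\,dy\ge\log(1+\sigma+|\mu|)-C$. The third follows from the second and $|\log p_\theta|\le2\log(C\rho)-\log p_\theta$.

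Fix $n_0$ with $(n_0-1)\epsilon\ge5$. By (1), the predictive law is continuous on tuples of $n\ge n_0$ distinct outputs. Its shape is therefore the same for *every* such tuple of a given length.

**Derivatives.** For $e\in\mathbb R^2$, write $L_e(z)=e_1+e_2z$. At $\theta=(0,1)$ and for $\eta\in\mathcal H$,
$$\partial_e\Lambda_\eta=-\langle L_e\ell',\eta\rangle,\qquad \partial_e^2\Lambda_\eta=\langle L_e^2\ell''+2e_2L_e\ell',\eta\rangle,\tag{2}$$
where $\ell''$ is a distributional derivative.

**Lemma 2.**

(i) *For $\theta_1\ne\theta_0$, the function $(K_{\theta_1}-K_{\theta_0})/p_{\theta_0}$ is not affine.*

(ii) *The functions $\Lambda_\eta$, $\eta\in\mathcal H$, separate the points of $\Theta$. Their gradients at $(0,1)$ span $\mathbb R^2$.*

**Proof.** (i) Let $\theta_0=(0,1)$ and $\theta_1=(\mu,\sigma)$, and suppose that the ratio is affine. If $\sigma=1$, it never vanishes and so is constant. Hence $\int_0^\mu k(z-s)\,ds=Ak(z)$ for a constant $A$. Since $\hat k\ne0$ near zero, Fourier transformation shows that $\int_0^\mu e^{-i\xi s}ds$ is constant for small $\xi$. This is false for $\mu\ne0$.

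If $\sigma\ne1$, move the fixed point of $z\mapsto\mu+\sigma z$ to the origin. The ratio vanishes there, so $\int_{z/\sigma}^z k=Azk(z)$. The integrable positive function $\tilde k(u)=e^uk(e^u)$ then satisfies the preceding equation with $\log\sigma$ in place of $\mu$, which is again impossible.

(ii) If all $\Lambda_\eta$ agree at two points, the two log densities differ by a constant, so the points coincide. If all gradients are orthogonal to $e\ne0$, then $L_e\ell'$ is constant by (2). Local integrability of $\ell'$ then makes $\ell$ affine, which is impossible for a density. ∎

We call a positive, locally absolutely continuous density $e^\ell$ *Pearson* if $Q\ell'$ is almost everywhere affine for some nonzero polynomial $Q$ of degree at most two. Since $\ell'$ is locally integrable, $Q$ has no real root after cancellation. The density is therefore Gaussian or of *type IV*:
$$\ell(y)=C-2\operatorname{Re}[\kappa\log(y-\zeta)],\qquad \operatorname{Im}\zeta>0,\quad \operatorname{Re}\kappa>1/2.\tag{3}$$

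### A.2 An Identity for Four Posterior Draws

For a law $\Pi$ on $\Theta$, write $p_\Pi=\int p_\theta\,d\Pi$. Given a function $\psi$ on $\Theta$, consider the condition
$$y\longmapsto\frac{\operatorname{Cov}_\Pi(\psi(\theta),K_\theta(y))}{p_\Pi(y)}\quad\text{is affine}.\tag{4}$$
For distinct $y_1,y_2,y_3$, put $c_i=y_{i+1}-y_{i+2}$, with indices modulo three. A function $\varphi$ is affine exactly when $\sum_ic_i\varphi(y_i)=0$ for every such triple. Thus (4) is equivalent to $\int R_\psi\,d\Pi^{\otimes4}=0$ for every triple, where
$$R_\psi(\theta_{1:4})=(\psi(\theta_1)-\psi(\theta_2))\sum_{i=1}^3c_iK_{\theta_1}(y_i)\,p_{\theta_3}(y_{i+1})\,p_{\theta_4}(y_{i+2}).$$
Define $\Gamma(z)=\prod_{b=1}^4p_{\theta_b}(z)$. Let $\mathcal G$ be the $\sigma$-field on $\Theta^4$ generated by the functions $\Gamma(z)$, $z\in\mathbb R$.

**Lemma 3.** *Let $\eta\in\mathcal H$, and let $H$ be $\mathcal G$-measurable. If $R_{\Lambda_\eta}H$ is $\pi^{\otimes4}$-integrable, then its integral is zero.*

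**Proof.** We have $\int|p_\theta'(z)|\,dz\le C\rho$. Hence $z\mapsto p_\cdot(z)$ is an indefinite Bochner integral in $L^1(\rho^{-1}\pi)$, and is differentiable at almost every $z$. Fix such a $z$, and put $\psi_z(\theta)=p_\theta'(z)/p_\theta(z)$.

Let $D$ consist of at least $n_0$ distinct points other than $z$. Let $K^{z'}$ be the predictive distribution function after $(D,z')$, and let $\Pi$ be the posterior after $(D,z)$. Equality of shapes gives $K^{z'}(y)=K^z(y+A+By)$, with $(A,B)\to0$ as $z'\to z$. Therefore
$$K^{z'}(y)-K^z(y)=(A+By)(p_\Pi(y)+o(1)).$$
After division by $z'-z$, the left side converges to $\operatorname{Cov}_\Pi(\psi_z,K_\theta(y))$. Pointwise limits of affine functions are affine, so (4) holds. With $\Gamma(D)=\prod_{y\in D}\Gamma(y)$, it reads
$$\int R_{\psi_z}\,\Gamma(z)\,\Gamma(D)\,d\pi^{\otimes4}=0.\tag{5}$$

Call a tuple of $n_0$ distinct points a *batch*. By (1), a batch satisfies $\Gamma(D)\le C\prod_b\rho(\theta_b)^{-4}$, locally uniformly in $D$. Dominated convergence extends (5) to every concatenation of batches.

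Fix a batch $D_0$. The finite signed measure $R_{\psi_z}\Gamma(z)\Gamma(D_0)\pi^{\otimes4}$ annihilates the constants and all products of the bounded functions $\Gamma(D)$, where $D$ ranges over batches. These functions generate $\mathcal G$, because $\Gamma(y)^{n_0}$ is a pointwise limit of them. By the functional monotone class theorem, the measure vanishes on $\mathcal G$.

The sets $E_\delta=\{\Gamma(D_0)\ge\delta\}$ belong to $\mathcal G$, are compact, and exhaust $\Theta^4$. It follows that
$$\int_{E_\delta}R_{\psi_z}H\,d\pi^{\otimes4}=0$$
for all bounded $\mathcal G$-measurable $H$. Multiply by the compactly supported function $-\int_{-\infty}^z\eta$ and integrate over $z$. Fubini's theorem applies on the compact set $E_\delta$, and integration by parts replaces $\psi_z$ by $\Lambda_\eta$. Dominated convergence removes the restrictions to $E_\delta$ and to bounded $H$. ∎

**Lemma 4.**

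(i) *Let $a\ge0$ belong to $C_c^\infty$, with $\int a\ge n_0$, and let $\eta\in\mathcal H$ satisfy $|\eta|\le Ma$. Then (4) holds for $\Pi_a$ and $\Lambda_\eta$.*

(ii) *For $n\ge n_0$, the shape of $p_{\Pi_{n\tau}}$ is the same for all $\tau\in\mathcal T$.*

**Proof.** For (i), apply Lemma 3 with $H=\exp\int a\log\Gamma$. Integrability follows from (1).

For (ii), let $\tau_s=(1-s)\tau_0+s\tau_1$, with mixture distribution function $K_s$ and density $p_s$. For $0<s<1$, the bounds (1) justify differentiation under the integral, and (i) gives
$$\partial_sK_s(y)=n\operatorname{Cov}(\Lambda_{\tau_1-\tau_0},K_\theta(y))=(A_s+B_sy)\,p_s(y),$$
with continuous coefficients. Every quantile therefore solves $\dot y=-A_s-B_sy$. The flow of this equation is increasing and affine, so the shape is constant. The endpoints follow by continuity. ∎

### A.3 Likelihoods of Type IV

Suppose $k$ has the form (3). The poles of the rational function $\Gamma'/\Gamma$ in the upper half-plane, together with their residues, determine the multiset $\{\mu_b+\sigma_b\zeta\}$. Thus $\Gamma$ determines $\theta_{1:4}$ up to permutation. Since $\theta_{1:4}\mapsto\Gamma\in C(\mathbb R)$ is continuous, every symmetric compact subset of $\Theta^4$ belongs to $\mathcal G$.

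Let $\bar R$ be the symmetrization of $R_{\Lambda_\eta}$. Lemma 3 with $H=\bar R\,1_{E_\delta}$ gives $\int_{E_\delta}\bar R^2\,d\pi^{\otimes4}=0$. By continuity, $\bar R$ vanishes on $S^4$. Hence (4) holds for every $\Lambda_\eta$ and every finitely supported law on $S$.

Take $\Pi=(1-w)\delta_{\theta_0}+w\delta_{\theta_1}$ with distinct $\theta_0,\theta_1\in S$, and choose $\Lambda_\eta$ separating them. Then $(K_{\theta_1}-K_{\theta_0})/p_\Pi$ is affine. Letting $w\to0$ contradicts Lemma 2(i). So this case does not occur.

### A.4 Gaussian Likelihoods

Suppose $k$ is standard Gaussian. Put $\lambda=\sigma^{-2}$, and let $\xi=(\lambda\mu,-\lambda/2)$ be the natural parameter. Fix the posterior $\Pi$ after a batch, and define
$$\Phi(u,y)=\int e^{u\cdot\xi}p_\theta(y)\,d\Pi,\qquad M(u)=\int\Phi(u,y)\,dy.$$
The map $D\mapsto(\sum y_i,\sum y_i^2)$ is open at a batch. For small $u\in\mathbb R^2$, the densities $\Phi(u,\cdot)/M(u)$ are therefore predictive densities with a common shape. In this subsection, subscripts on functions of $u$ denote partial derivatives. We have
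$$\partial_y\log\Phi=(\log\Phi)_1+2y(\log\Phi)_2,\qquad (\log\Phi)_2<0.\tag{6}$$

Write $\log\Phi=c(u)+\varphi((y-m(u))/s(u))$, with $m(0)=0$ and $s(0)=1$. All these functions are smooth, by the implicit function theorem applied to quantiles. At $u=0$, equation (6) gives
$$\big[1+m_1+(s_1+2m_2)y+2s_2y^2\big]\varphi'(y)=c_1+2c_2y.$$
If the bracket vanished identically, then $s_2=c_2=0$. As $M\propto e^cs$, this would contradict $M_2(0)<0$. So the predictive density is Pearson.

**Gaussian predictions.** Write $\log\Phi=a(u)y^2+b(u)y+c(u)$. Comparing coefficients in (6) gives
$$a_2=0,\qquad a_1+2b_2=0,\qquad 2a=b_1+2c_2,\qquad b=c_1.$$
The inequality in (6) forces $b_2=0$. Thus $a$ is constant, and $c_{12}=c_{22}=c_{111}=0$. The function $c$ is the log-Laplace transform of $\xi$ under $p_\theta(0)\Pi$. Under this measure, $\lambda$ is therefore constant and $\mu$ is Gaussian. Dividing by the likelihood shows that the same holds under $\pi$.

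**Type IV predictions.** Write $\log\Phi=c(u)-2\operatorname{Re}[\kappa\log(y-\zeta(u))]$, with $\kappa$ fixed. Comparing residues and polynomial parts in (6) gives
$$\zeta_1+2\zeta\zeta_2=-1,\qquad c_2=0,\qquad c_1=-4\operatorname{Re}(\kappa\zeta_2).$$
The inequality in (6) says that $\operatorname{Re}[\kappa\zeta_2/(y-\zeta)]<0$ for all $y$. So $\zeta_2\ne0$, and letting $y\to\pm\infty$ gives $\operatorname{Re}(\kappa\zeta_2)=0$. In particular, $c$ is constant.

Put $\omega=i\bar\kappa/|\kappa|$ and $\delta=\operatorname{Re}\omega$, so that $\omega^2=2\delta\omega-1$. Redefine the real functions $m$ and $s>0$ by $\zeta=m+s\omega$. Then $m_2=0$ and $s_2\ne0$. With $w=s^2$, the equation for $\zeta$ becomes
$$w_2=1+m_1,\qquad w_1+2mw_2+4\delta\sqrt w\,w_2=0.$$
The first equation makes $w$ a nonconstant affine function of $u_2$. Since $\sqrt w$ is not affine in $u_2$, the second forces $\delta=0$. Differentiating it in $u_2$ gives $w_{12}=0$. Hence $w_2$ is constant, $m$ is affine in $u_1$, and $w$ is at most quadratic in $u_1$.

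Now $M\propto w^{-\alpha}$ with $\alpha=\kappa-1/2>0$. Thus, for constants $\beta,m_0,v$,
$$M(u)=\Big(1+\frac{u_2/2-m_0u_1-vu_1^2/2}{\beta}\Big)^{-\alpha}.$$
Here $\beta>0$ because $M_2(0)<0$, and $v\ge0$ because $\operatorname{Var}_\Pi(\lambda(\mu-m_0))=\alpha v/\beta$. This is the Laplace transform of $\xi$ when $\lambda$ is gamma with shape $\alpha$ and rate $\beta$, and $\mu\mid\lambda\sim\mathcal N(m_0,v/\lambda)$.

Finally, divide by the likelihood. If $v=0$, then $\mu$ is constant and $\lambda$ has prior density proportional to $\lambda^{\alpha'-1}e^{-\beta'\lambda}$. If $v>0$, the joint prior density is proportional to $\lambda^{\alpha'-1}e^{-\lambda Q(\mu)}$, with $\deg Q\le2$. Since $\pi$ is finite, we have $\alpha',\beta'>0$ in the first case. In the second, $\alpha'>1/2$ and $Q$ is strictly positive of degree two. Both are instances of case 2 of Theorem 1.

### A.5 All Other Likelihoods

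Suppose $k$ is not Pearson, and arrange that $(0,1)\in S$. Let $\bar\theta=(\bar\mu,\bar\sigma)$ be the mean of $\Pi_{n\tau}$, and define
$$v=\mathbb E|\theta-\bar\theta|^2,\qquad V_n(\tau)=\operatorname{Cov}(\theta)/\bar\sigma^2.$$
The matrix $V_n(\tau)$ is invariant under increasing affine changes of the output.

For each polytope there are $\gamma>0$ and a compact rectangle $\Theta_0\subset\Theta$ such that, for large $n$ and all $\tau$ in the polytope,
$$\bar\theta\in\Theta_0,\qquad v\ge e^{-\gamma n},\qquad \int_{\Theta\setminus\Theta_0}\rho^3(1+|\Lambda_\tau|)\,d\Pi_{n\tau}\le e^{-2\gamma n}.\tag{7}$$
Indeed, $\Lambda_\tau$ is uniformly bounded above, and uniformly bounded below on disjoint compact neighborhoods of two support points. This bounds both $v$ and the normalizing constant below by $e^{-\gamma n}$. By (1), the function $\rho^3(1+|\Lambda_\tau|)e^{n_0\Lambda_\tau}$ is bounded, and $\Lambda_\tau$ is below any prescribed constant outside a large compact set. This gives the last bound. Enlarging $\Theta_0$ gives the first.

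Let $n_j\to\infty$, and let $\tau_j$ lie in a fixed polytope. We say that $\Pi_j=\Pi_{n_j\tau_j}$ *concentrates* at $\theta_0$ if $v_j\to0$ and $\bar\theta_j\to\theta_0$. The next lemma shows that distant modes then contribute a negligible share of the variance.

**Lemma 5.** *If $\Pi_j$ concentrates at $\theta_0$, then $\omega_j=v_j^{-1}|\theta-\bar\theta_j|^2\,\Pi_j$ converges weakly to $\delta_{\theta_0}$.*

**Proof.** By (7), the measures $\omega_j$ are tight, and every subsequential limit $\omega$ is supported on $\Theta_0$. Suppose its support contains $\theta_1\ne\theta_0$.

By Lemma 2, we can choose $\psi=\Lambda_\eta$ and a triple $y_{1:3}$ such that both $\psi$ and
$$W(\theta)=\sum_ic_iK_\theta(y_i)/p_{\theta_0}(y_i)$$
separate $\theta_0$ from $\theta_1$. The function $W$ is bounded and $C^1$. Moreover, $\nabla W(\theta_0)=0$, because $\nabla_\theta K_\theta(y)/p_\theta(y)$ is affine in $y$.

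Take $a\in C_c^\infty$ with $a\ge|\eta|$, and put $H=e^{\Lambda_a}$. By (1), both $H$ and $H\psi$ are bounded. Under $\Pi_j^H=\Pi_{n_j\tau_j+a}$, the covariance of $\psi$ and $K_\theta(y_i)$ is therefore $O(v_j)$, and the mixture density at $y_i$ tends to $p_{\theta_0}(y_i)$. Lemma 4(i) now gives
$$\operatorname{Cov}_{\Pi_j^H}(\psi,W)=o(v_j).$$

Center $\psi$ and $W$ at their values at $\bar\theta_j$. Their expectations under $\Pi_j^H$ are then $O(\sqrt{v_j})$ and $o(\sqrt{v_j})$, the latter because $\nabla W(\theta_0)=0$. Dividing by $v_j$ and passing to the limit yields
$$\int H\chi\,d\omega=0,\qquad \chi(\theta)=\frac{(\psi(\theta)-\psi(\theta_0))(W(\theta)-W(\theta_0))}{|\theta-\theta_0|^2}.$$
Here $\chi$ is continuous, with $\chi(\theta_0)=0$.

We may add any nonnegative $a'\in C_c^\infty$ to $a$. The functions $e^{\Lambda_{a'}}$ include $1$, are closed under products, and separate points. By the Stone–Weierstrass theorem, $\chi\omega=0$. This contradicts $\chi(\theta_1)\ne0$. ∎

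Lemma 5, (7) and Taylor's theorem give two expansions along concentrating sequences. For bounded smooth $W$, and for $\eta\in\mathcal H$ with $|\eta|\le M\tau_j$,
$$\mathbb E_jW=W(\bar\theta_j)+\tfrac12\operatorname{tr}\big(\nabla^2W(\theta_0)\operatorname{Cov}_j(\theta)\big)+o(v_j),\tag{8}$$
$$\operatorname{Cov}_j(\theta,\Lambda_\eta)=\operatorname{Cov}_j(\theta)\nabla\Lambda_\eta(\bar\theta_j)+o(v_j).\tag{9}$$

**Lemma 6.** *If $\Pi_{n_j\tau_j}$ and $\Pi_{n_j\tau_j'}$ both concentrate, possibly at different points, then $V_{n_j}(\tau_j')=V_{n_j}(\tau_j)+o(\|V_{n_j}(\tau_j)\|)$.*

**Proof.** By Lemma 4(ii), the two mixtures have the same shape. After applying convergent affine changes of the output to the two sequences, we may assume that their mixtures are equal and that both concentrate at $(0,1)$. Expansion (8) remains valid. Mark the second sequence with primes, and put $w_j=v_j+v_j'$.

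For $\varphi'\in C_c^\infty$, the function $W_\varphi(\theta)=\int\varphi(\mu+\sigma z)k(z)\,dz$ is bounded and smooth. It has the same expectation under both sequences. Two such functions form local coordinates at $(0,1)$, so (8) gives $\bar\theta_j-\bar\theta_j'=O(w_j)$.

Consider any subsequence along which $(\bar\theta_j-\bar\theta_j')/w_j\to e$ and $(\operatorname{Cov}_j-\operatorname{Cov}_j')/w_j\to A$. By (8),
$$\int\big(L_e\varphi'+\tfrac12Q\varphi''\big)k=0,\qquad Q(z)=A_{11}+2A_{12}z+A_{22}z^2.$$
Thus $(Qk)'=2L_ek$. Since $k$ is not Pearson, $A=0$, which proves the claim. ∎

We complete the proof of Theorem 1 in five steps.

**Step 1: Localizing the posterior.** Let $U$ be a small open ball around some $\theta^*\in S$. Say that $\tau$ *points to* $U$ if $\sup_{\Theta\setminus U}\Lambda_\tau<\max_S\Lambda_\tau$. By (1), this is an open condition within every polytope. If all members of a polytope point to $U$, then $\Pi_{n\tau}(U)\to1$ and $\operatorname{dist}(\bar\theta,U)\to0$, uniformly over that polytope.

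Such weightings exist. Convergence in total variation implies convergence of quantiles, so $\beta=\sup_{\theta\notin U}\int\sqrt{p_\theta p_{\theta^*}}<1$. Choose $a\in C_c^\infty$ with $0\le a\le p_{\theta^*}$ and $\int a>\beta$. The inequality $\log s\le2(\sqrt s-1)$ gives
$$\Lambda_a(\theta)-\Lambda_a(\theta^*)\le2\Big(\beta-\int a\Big)<0\qquad(\theta\notin U).$$
Normalizing $a$ gives the required $\tau$. By openness, we may also make it positive on any given compact set.

Apply this at $\theta^*=(0,1)$. By Lemma 2(ii), we can choose $\eta_1,\eta_2\in\mathcal H$ and $U$ so that $(\Lambda_{\eta_1},\Lambda_{\eta_2})$ are coordinates on a neighborhood of $\bar U$. There is a square of weightings
$$\tau_b=\tau+b_1\eta_1+b_2\eta_2,\qquad |b_i|\le\delta,$$
which all point to $U$ and satisfy $|\eta_i|\le M\tau_b$. The convex function $b\mapsto\max_S\Lambda_{\tau_b}$ is differentiable at some interior point. There all maximizers have the same coordinates, so the maximizer is unique. Call this weighting $\tau^\circ$. Then $\Pi_{n\tau^\circ}$ concentrates, and $\Sigma_n=V_n(\tau^\circ)$ is nonzero and tends to zero.

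**Step 2: The covariance does not depend on the weighting.** On any polytope, which we may enlarge to contain $\tau^\circ$, we have $\operatorname{tr}V_n(\tau)\le2\operatorname{tr}\Sigma_n$ for large $n$. Otherwise, continuity in $\tau$ would give weightings with equality for infinitely many $n$. A subsequence would concentrate by (7), contradicting Lemma 6.

Every sequence of weightings in the polytope thus has a concentrating subsequence. Lemma 6 and (9) give, uniformly over members with $|\eta|\le M\tau$,
$$\partial_\eta\bar\theta_n(\tau)=n\operatorname{Cov}(\theta,\Lambda_\eta)=n\bar\sigma^2\Sigma_n\nabla\Lambda_\eta(\bar\theta_n(\tau))+o(n\|\Sigma_n\|).\tag{10}$$

On the square from Step 1, this implies
$$\sum_{i=1}^2\partial_{b_i}\Lambda_{\eta_i}(\bar\theta_n(\tau_b))\ge n\operatorname{tr}\Sigma_n/C$$
for large $n$. The integral of the left side over the square is bounded, so $n\Sigma_n$ is bounded. Pass to a subsequence with $n\Sigma_n\to\Sigma\succeq0$.

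Take weightings that point to small balls around any two points of $S$. By openness, we may move both slightly into the segment joining them, so that (10) holds uniformly between them. Integrating (10) and shrinking the balls gives
$$S-S\subset\operatorname{range}\Sigma.\tag{11}$$
In particular, $\Sigma\ne0$.

**Step 3: Updates commute.** Define the smooth vector fields $X_\eta(\theta)=\sigma^2\Sigma\nabla\Lambda_\eta(\theta)$. For arbitrary $\eta,\tilde\eta\in\mathcal H$, take a square $\tau+b_1\eta+b_2\tilde\eta$ that points to a small ball around $(0,1)$ and on which (10) holds for both directions. By the Arzelà–Ascoli theorem, a subsequence of the means converges uniformly to a map $\hat\theta(b)$ with
$$\partial_{b_1}\hat\theta=X_\eta(\hat\theta),\qquad \partial_{b_2}\hat\theta=X_{\tilde\eta}(\hat\theta).$$
This map is $C^2$, so $(DX_\eta)X_{\tilde\eta}=(DX_{\tilde\eta})X_\eta$ at $\hat\theta(0)$. Shrinking the ball gives the same identity at $(0,1)$. By Lemma 2(ii), we conclude that at $(0,1)$,
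$$\Sigma\nabla\Lambda_\eta=0\quad\Longrightarrow\quad\Sigma\,\nabla^2\Lambda_\eta\,\Sigma=0.\tag{12}$$

**Step 4: The likelihood.** Suppose $\Sigma$ is invertible. By (2) and (12), the distributions $\ell''$, $z\ell''$ and $z^2\ell''$ lie in $\operatorname{span}(1,\ell',z\ell')$. Hence $\ell$ is smooth. As $\ell''\not\equiv0$, these three functions are independent and span that space. So $1=Q_0\ell''$, $\ell'=Q_1\ell''$ and $z\ell'=Q_2\ell''$, for polynomials of degree at most two. Then $zQ_1=Q_2$, so $Q_0\ell'=Q_1$ is affine. This makes $k$ Pearson, a contradiction.

Therefore $\Sigma=ee^\top$ with $e\ne0$. Now (2) and (12) give, for constants $A,B$,
$$L_e^2\ell''=A+BL_e\ell'.$$

If $e_2=0$, then (11) shows that the model is a translation family. Since $k$ is not Gaussian, $\ell(z)=C+c\,bz-de^{bz}$ with $b\ne0$. Integrability requires $c,d>0$. This is the second family in case 3.

If $e_2\ne0$, then (11) shows that the model consists of dilations about the zero of $L_e$. Move this zero to the origin. The functions $\ell_\pm(s)=\ell(\pm e^s)$ solve a common equation $\ell_\pm''=A'+r\ell_\pm'$. They are nonconstant and converge to $\ell(0)$ as $s\to-\infty$. Hence $r>0$, $A'=0$, and $\ell(z)=\ell(0)-d_\pm|z|^r$. Integrability requires $d_\pm>0$. This is the first family in case 3.

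**Step 5: The prior.** In both families, $p_\theta=\lambda^che^{-\lambda t}$, and $\Lambda_\eta$ equals a constant minus $\lambda\int\eta t$. Take $\Pi=\Pi_{n_0\tau}$, and choose $\eta$ with $|\eta|\le M\tau$ and $\int\eta t\ne0$. Lemma 4(i) gives $\operatorname{Cov}_\Pi(\lambda,K_\theta(y))=(A+By)p_\Pi(y)$ for some constants $A,B$.

The transform $J(s)=\int\lambda^ce^{-\lambda s}d\Pi$ is analytic on a neighborhood of $[0,\infty)$, and $p_\Pi=hJ(t)$. Differentiating in $y$ gives, with $\bar\lambda=\mathbb E_\Pi\lambda$,
$$-J'(t)-\bar\lambda J(t)=BJ(t)+(A+By)\big(J(t)h'/h+J'(t)t'\big).$$
In the translation family, letting $t(y)\to0$ forces $B=0$. In the dilation family, $t'=rt/y$, and comparing the two points with a given value of $t$ forces $A=0$.

In both cases, $(1+a_1s)J'(s)=-a_2J(s)$ for all $s>0$, with constants $a_1,a_2$. Since $J'<0<J$, we have $a_2>0$ and $a_1\ge0$. So $\lambda^c\Pi$ is proportional to a gamma law or a point mass, and the latter is excluded. Dividing by the likelihood shows that $\pi$ has density proportional to $\lambda^{\alpha-1}e^{-\beta\lambda}$. Finiteness gives $\alpha,\beta>0$. This proves Theorem 1. ∎

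### A.6 Proof of Theorem 2

**Sufficiency.** In a conjugate block model, the blocks stay independent under the posterior. By normal-gamma conjugacy, each $\lambda_j$, $j\ne0$, stays gamma. An observation in its block increases the gamma shape parameter by $1/2$, $1/r_x$ or $c_x$, according to its form. So the current parameter $\alpha$ depends only on the inputs.

Predictions of form (a) are Gaussian on $B_0$, and Student-$t$ with $2\alpha$ degrees of freedom elsewhere. Predictions of forms (b) and (c) have densities proportional to
$$h(y)(\beta+t(y))^{-\alpha-c}.$$
The current rate $\beta$ changes only the scale in (b), and only the location in (c). Hence the predictor is an LSP. Exchangeability and Assumption 1 are immediate.

We will also use that, within each of these families, *the predictive shape determines $\alpha$*. For (a) and (b), it is given by the tail exponent. For (c), it is given by the ratio of the two asymptotic slopes of the log density.

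**Necessity.** We assign every Gaussian likelihood to form (a). The blocks, forms, parameters and kernels are then determined by the laws of the pairs $(F_x,F_{x'})$. It therefore suffices to treat finite input sets. We use induction, starting from Theorem 1.

Suppose the model on a finite set $A$ is a conjugate block model. In each block, the means of the Gaussian outputs range over an affine space. Choose coordinates $\beta_j\in\mathbb R^{d_j}$ on it. Then $(F_{x'})_{x'\in A}$ is equivalent to $\vartheta=(\beta_0,(\lambda_j,\beta_j)_{j\ne0})$, whose density has the form
$$e^{P(\vartheta)}\prod_{j\ne0}\lambda_j^{\alpha_j+d_j/2-1},\qquad P\in\mathcal V:=\Big\{Q_0(\beta_0)+\sum_{j\ne0}\lambda_jQ_j(\beta_j):\deg Q_j\le2\Big\}.$$
Let $x\notin A$, and let $q(D\mid\vartheta)$ be the conditional density of $n$ outputs $D$ at $x$. We condition in both directions.

*Conditioning on $\vartheta$.* Infinitely many observations at each input of $A$ determine $\vartheta$, and carry no further information about $F_x$. By martingale convergence, the predictions at $x$ given $\vartheta$ and earlier outputs at $x$ are weak limits of predictions with deterministic shapes. Their shapes are therefore deterministic, and do not depend on $\vartheta$.

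Theorem 1 thus applies to $F_x$ given $\vartheta$, for almost every $\vartheta$. In particular, $q(D\mid\vartheta)$ is continuous in $D$. In case 3, the density determines the function $\lambda t$, so any conditional gamma variable is a multiple of the unconditional one.

*Conditioning on $D$.* For almost every $D$, the model on $A$ is again an exchangeable LSP, and hence a conjugate block model by induction. Its law is equivalent to the prior, because $q>0$. It therefore has the same blocks, the same deterministic ratios of scales, and the same affine spaces. Its gamma shape parameters do not depend on the values in $D$, since they are determined by predictive shapes. Bayes' rule gives
$$\log q(D\mid\vartheta)=P_D(\vartheta)+\sum_{j\ne0}\gamma_{j,n}\log\lambda_j,\qquad P_D\in\mathcal V.\tag{13}$$
By continuity in $D$ and finite dimensionality of $\mathcal V$, this holds for every $D$ and almost every $\vartheta$. Using rational $D$, we also see that, outside one null set of $\vartheta$, the functions $\log q(\cdot\mid\vartheta)$ span a finite-dimensional space.

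**Case 1: With positive probability, the model at $x$ given $\vartheta$ has a gamma variable.** Its parameter $\alpha$ is constant on this event, and
$$q(D\mid\vartheta)\propto T_\vartheta(D)^{-\alpha-nc}\prod_ih(y_i).$$
For forms (b) and (c), $T_\vartheta(D)$ is a positive constant plus $\sum_it(y_i)$. For form (a), $h=1$, $c=1/2$, and $T_\vartheta$ is a strictly positive quadratic polynomial with positive definite leading part.

Logarithms of pairwise nonproportional functions of either kind are linearly independent modulo constants. To see this, differentiate in the variable $\sum_it(y_i)$, or along a generic line, and compare poles. Hence $q(\cdot\mid\vartheta)$ takes finitely many values on the event, and is constant on a set of $\vartheta$ with positive measure.

The polynomials $P_D-P_0$ are constant on that set, and therefore everywhere. By normalization, $q(\cdot\mid\vartheta)$ does not depend on $\vartheta$. This holds for every $n$, so $F_x$ is independent of $\vartheta$, and $x$ forms a new block.

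**Case 2: Almost surely, that conditional model has no gamma variable.** If $F_x$ is deterministic, add $x$ to $B_0$. Otherwise, we use the following observation.

> $(\ast)$ If $\lambda\in\mathcal V$ is almost everywhere positive and $\log\lambda-\sum_j\gamma_j\log\lambda_j$ is a rational function of $\vartheta$, then this function is constant. Moreover, $\lambda$ is a constant multiple of one $\lambda_j$, where $j=0$ is allowed.

Indeed, along a generic line, the derivative of the logarithmic expression is a sum of simple fractions. The derivative of a rational function has no residues, so this sum vanishes. Thus $\lambda$ is a monomial in the $\lambda_j$, and membership in $\mathcal V$ gives the claim.

Suppose $F_x$ is non-Gaussian. Its parameter $\lambda$ is then a function of $\vartheta$, and
$$\log q(y\mid\vartheta)=c\log\lambda+\log h(y)-\lambda t(y).$$
Differences in $y$ show, by (13), that $\lambda\in\mathcal V$. Then $(\ast)$ applies. Since $\lambda$ is not constant, $x$ joins a block $j\ne0$, with form (b) or (c).

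Finally, suppose $F_x=\mathcal N(\mu,1/\lambda)$. Given $\vartheta$, we have $\mu\sim\mathcal N(m,v/\lambda)$, where $\lambda,m,v$ are functions of $\vartheta$. Hence
$$\log q(D\mid\vartheta)=\frac n2\log\frac{\lambda}{2\pi}-\frac12\log(1+nv)-\frac\lambda2\Big[\sum_i(y_i-\bar y)^2+\frac{n(\bar y-m)^2}{1+nv}\Big].$$
Comparing the nonconstant coefficients in $D$ with (13) gives
$$\lambda,\quad\frac{\lambda}{1+nv},\quad\frac{\lambda m}{1+nv}\ \in\mathcal V\qquad(n\ge1).$$
Since $\mathcal V$ is finite-dimensional, the functions $(1+nv)^{-1}$ satisfy a nontrivial linear relation. So $v$ takes finitely many values. It is also rational in $\vartheta$, and is therefore constant.

Thus $\lambda m\in\mathcal V$, and $\lambda m^2$ is rational. Setting $D=0$ in (13) and applying $(\ast)$ gives $\lambda\propto\lambda_j$ for some $j$, together with $\lambda m^2\in\mathcal V$.

If $j=0$, then $m,m^2\in\mathcal V$, so $m$ is affine in $\beta_0$. If $j\ne0$, the identity $(\lambda_jm)^2=\lambda_j(\lambda_jm^2)$ shows that $\lambda_j$ divides the polynomial $\lambda_jm$. So $m$ is a polynomial in $\beta_j$, and $\lambda_jm^2\in\mathcal V$ makes it affine. In either case, $\mu$ is an affine function of $\beta_j$ plus $\lambda_j^{-1/2}$ times an independent centered Gaussian. Hence $x$ joins block $j$ with form (a), which completes the induction. ∎

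### A.7 Proofs of the Corollaries

**Proof of Corollary 1.** By Lemma 1, Theorem 2 applies. In a block $j\ne0$, repeated observation changes $\alpha$, and with it the predictive shape. So only $B_0$ occurs. Form (a) on $B_0$ has Gaussian predictions, so non-Gaussian noise leaves only form (d). With Gaussian noise, form (d) is a special case of (a). ∎

**Proof of Corollary 2.** Pairwise dependence places all inputs in one block $B_j$ and excludes form (d). If $x$ had form (b) or (c), then $F_x$ would be a function of $\lambda_j$, which is a function of $F_{x'}$ for every other input $x'$. So all inputs have form (a). ∎

**Proof of Corollary 3.** Assumption 1 holds, and all inputs have form (a). Different blocks are independent. Within a block, the ratio of the variances is $s_x^2/s_{x'}^2$. ∎
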